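# Nearly Optimal Laminar Duals and the Intersection of Independence Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Frank, Király, Pap and Pritchard proved that a packing-covering system with laminar optimal duals defines a generalized polymatroid. We ask what remains of this theory for an independence system on $n$ elements in which every nonnegative objective has a laminar dual within a factor $1+\varepsilon$ of the integer optimum, where $0<\varepsilon\le1$. The characterization fails: for every fixed $\varepsilon$, the multiplicative distance from the nearest generalized polymatroid can be linear in the rank. Edmonds' intersection theorem is much more robust. The intersection of two such systems has integrality gap at most $(1+O(\varepsilon^{1/15}))\,n^{O(\varepsilon)}$, and for $n\ge(8/\varepsilon)^6$ the gap can be $n^{\Omega(\varepsilon)}$. Under the stronger assumption that the greedy algorithm is a $(1+\varepsilon)$-approximation in both systems, the gap is $1+O(\varepsilon^{1/12})$ in every dimension, and a randomized algorithm attains this ratio in expectation.

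## 1 Introduction

The greedy algorithm for a matroid comes with a certificate of optimality, namely a dual solution supported on a chain. Two chains form a totally unimodular system, and this leads to Edmonds' theorem that the intersection of two matroid polytopes is integral [6]. Frank, Király, Pap and Pritchard [8] determined how far the argument reaches. They call a packing-covering system *totally dual laminar* (TDL) if each objective with finite optimum has an optimal dual whose support is laminar, meaning that any two of its sets are nested or disjoint. They prove that every TDL system defines a generalized polymatroid (g-polymatroid).

Laminar duals also occur in approximation algorithms, where they are only nearly optimal. This suggests two questions. If laminar duals are always within one percent of the optimum, is the feasible region close to a g-polymatroid? And does the intersection theorem still hold approximately? We answer both questions for independence systems.

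An *independence system* $\mathcal I$ on $E=[n]$ is a family closed under taking subsets. We assume that it contains every singleton. Its polytope, support function and rank function are

$$P=\operatorname{conv}\{\chi_I: I\in\mathcal I\},\qquad h(c)=\max_{I\in\mathcal I}c(I),\qquad r(S)=h(\chi_S).$$

**Definition 1.1** ($\alpha$-TDL). A *laminar dual* for $c\in\mathbb R^E_+$ is a nonnegative vector $(y_S)_{S\subseteq E}$ with laminar support and $\sum_S y_S\chi_S\ge c$. Its *value* is $\sum_S y_Sr(S)$. The system $\mathcal I$ is *$\alpha$-TDL* if every $c\ge0$ has a laminar dual of value at most $\alpha h(c)$.

The dual is compared with the integer optimum, as in the analysis of a primal-dual algorithm. The 1-TDL systems are exactly the matroids. The following classical condition is stronger than being $\alpha$-TDL.

**Definition 1.2** ($\alpha$-system [11, 14]). The system $\mathcal I$ is an *$\alpha$-system* if, for each $S\subseteq E$, every maximal independent subset of $S$ has at least $r(S)/\alpha$ elements.

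These are the systems in which the greedy algorithm is an $\alpha$-approximation for all nonnegative weights.

For two systems $\mathcal I_1,\mathcal I_2$ on $E$ and $c\ge0$, put

$$\nu(c)=\max\{c(I):I\in\mathcal I_1\cap\mathcal I_2\},\qquad \nu^*(c)=\max\{c\cdot x:x\in P_1\cap P_2\}.$$

The *integrality gap* of the pair is the supremum of $\nu^*(c)/\nu(c)$ over nonzero $c\geq 0$.

### 1.1 Results

Throughout, $\alpha=1+\varepsilon$ with $0<\varepsilon\le1$.

The answer to the first question is negative. Every independence polytope of rank $k$ is within a factor $k$ of a simplex. Theorem 3.1 gives $(1+\varepsilon)$-systems of rank $k$ for which no g-polymatroid achieves a factor better than $\Omega(\varepsilon^2k)$. In terms of the ground set, the distance can be $\Omega(\varepsilon^2n^{1/4}/\log n)$.

An approximate intersection theorem therefore cannot be obtained by passing to nearby polymatroids. Nevertheless one holds. Our main result, Theorem 4.1, bounds the integrality gap of two $(1+\varepsilon)$-TDL systems by

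$$(1+O(\varepsilon^{1/15}))\,n^{O(\varepsilon)}.$$

The exponent of $n$ has the right order. For $n\ge(8/\varepsilon)^6$, Theorem 4.5 gives a pair with gap at least $n^{\varepsilon/256}$, in which one system is a partition matroid. Consequently, as $n\to\infty$, the worst gap tends to 1 if and only if $\varepsilon\log n\to0$.

For two $(1+\varepsilon)$-systems the dependence on $n$ disappears. Theorem 5.1 shows that their gap is $1+O(\varepsilon^{1/12})$. It also gives a randomized algorithm with this ratio in expectation, using independence oracles and time polynomial in the input size and $1/\varepsilon$. By Proposition 2.3, both upper bounds yield approximate forms of Edmonds' min-max formula.

**Preliminary definitions.** We write $u\vee v$ and $u\wedge v$ for the coordinatewise maximum and minimum, $u|_S$ for the vector that agrees with $u$ on $S$ and is zero elsewhere, and $\{u>t\}$ for $\{e:u_e>t\}$. Each polytope $P$ is *down-closed*: $0\le z\le x\in P$ implies $z\in P$. Definitions 1.1 and 1.2 are preserved under restriction of the ground set. All implicit constants are absolute.

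### 1.2 Related Work

The greedy analysis of Jenkyns [11] and Korte and Hausmann [14] gives the ratio $2\alpha$ for the intersection of two $\alpha$-systems. We know of no earlier bound for this problem that tends to 1 with $\alpha$. Aharoni and Berger [1] extended matroid intersection to a matroid and an arbitrary complex, with topological connectivity taking the place of rank.

Roughgarden, Talgam-Cohen and Vondrák [16] studied the robustness of welfare maximization for valuations close to gross substitutes. Chierichetti, Dasgupta and Kumar [5] bounded the additive distance from submodularity of functions that satisfy the submodular inequalities up to an additive error. Polynomial multiplicative distances are known for maxima of additive functions [2]. For matchings, which form a 2-system, they follow from the vertex cover bound of Immorlica, Mahdian and Mirrokni [10]. Theorem 3.1 obtains such a distance for $\alpha$ arbitrarily close to 1. Its proof combines the averaging argument of [10] with expanding set families, which Balcan and Harvey [3] used to construct matroids. The block structure in Theorem 4.5 is modelled on the example of [2].

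Section 4.1 adapts the auction of Kelso and Crawford [13] and the weight splitting of Frank [7]. A batch auction for exact matroids was given by Blikstad and Tu [4]. The variance estimate in Section 4.2 is a form of the variance drop lemma, for which see [15]. The sampling in Section 5 follows the idea of Karger's matroid sparsification [12].

## 2 Approximate Total Dual Laminarity

The level sets of $c\ge0$ support a dual solution of value

$$\hat r(c)=\int_0^\infty r(\{c>t\})\,dt .$$

As in the exact theory [8], this chain is the best laminar dual.

**Proposition 2.1.** *A system is $\alpha$-TDL if and only if $\hat r(c)\le\alpha h(c)$ for all $c\ge0$. Every $\alpha$-system is $\alpha$-TDL, and in it the greedy solution has weight at least $\hat r(c)/\alpha\geq h(c)/\alpha$.*

*Proof.* Let $y$ be a laminar dual, and put $b_S=\sum_{T\supsetneq S}y_T$. The sets of the support that contain an element $e$ form a chain. Their intervals $[b_S,b_S+y_S)$ cover $[0,c_e)$. Hence $\{c>t\}$ is covered by the sets whose interval contains $t$. Since $r$ is monotone and subadditive, integration gives $\hat r(c)\le\sum_S y_Sr(S)$.

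The greedy solution meets each level set of $c$ in a maximal independent subset. Integration proves the remaining claims. □

**Proposition 2.2.** *In an $\alpha$-TDL system, all $u,v\ge0$ satisfy*

$$h(u\vee v)+h(u\wedge v)\le\alpha^2\big(h(u)+h(v)\big).\tag{1}$$

*Proof.* For sets $A,B$,

$$r(A\cup B)+r(A\cap B)=\hat r(\chi_A+\chi_B)\le\alpha h(\chi_A+\chi_B)\le\alpha\big(r(A)+r(B)\big).$$

Apply this to $\{u>t\}$ and $\{v>t\}$, integrate, and use $h\le\hat r\le\alpha h$. □

For nonnegative $x,y$ we have $c\cdot(x\wedge y)=\min_{0\le w\le c}\big(w\cdot x+(c-w)\cdot y\big)$. The minimax theorem and down-closedness therefore give

$$\nu^*(c)=\min_{0\le w\le c}\big(h_1(w)+h_2(c-w)\big),\tag{2}$$

$$\max\{c\cdot z:z\in P,\ z\le y\}=\min_{0\le w\le c}\big(h(w)+(c-w)\cdot y\big).\tag{3}$$

**Proposition 2.3.** *For two $\alpha$-TDL systems,*

$$\nu^*(\mathbf 1)\le\min_{A\subseteq E}\big(r_1(A)+r_2(E\setminus A)\big)\le\alpha\,\nu^*(\mathbf 1).$$

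*Proof.* The first inequality is immediate. Let $w$ attain (2) for $c=\mathbf 1$. Then $\hat r_1(w)+\hat r_2(\mathbf 1-w)\le\alpha\nu^*(\mathbf 1)$. The left side is the average of $r_1(A)+r_2(E\setminus A)$ over the sets $A=\{w>t\}$, $0<t<1$. □

## 3 Distance from Generalized Polymatroids

The *distance* of $P$ from g-polymatroids is the infimum of all $D$ such that $Q\subseteq P\subseteq z+DQ$ for some g-polymatroid $Q$ and some vector $z$. We need only one standard fact about a nonempty bounded g-polymatroid: the function $g(S)=\max_{x\in Q}x(S)$ is submodular (see [8, Section 1.2]).

**Theorem 3.1.** *For $0<\varepsilon\le1$ and integers $d\ge4$, $k\ge2$, there is a $(1+\varepsilon)$-system of rank $k$ on at most $2k^{4+4/d}$ elements whose polytope has distance at least $\varepsilon^2k/(17d)$ from g-polymatroids.*

Taking $d=4$ and $d\approx\log k$ gives the two bounds quoted in Section 1.1.

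*Proof.* We start with an expanding family.

**Proposition 3.2.** *There are a set $V$ with $|V|\le2k^{3+4/d}$ and $k$-subsets $L_1,\dots,L_{|V|}$ of $V$ such that the union of any $j\le k$ of them has at least $j(k-d)$ points.*

*Proof.* Let $V$ consist of $k$ groups of size $q=\lceil k^{2+4/d}\rceil$. Each $L_i$ takes an independent uniform point from every group. Fix $j\le k$ of the sets and reveal their $jk$ choices one at a time. Each choice repeats an earlier one with conditional probability at most $k/q$. So the probability of at least $dj$ repeats is at most

$$\binom{jk}{dj}\Big(\frac kq\Big)^{dj}\le\Big(\frac{\mathrm e k^2}{dq}\Big)^{dj}\le\big((\mathrm e/4)^4k^{-4}\big)^j.$$

There are at most $(2k^4)^j$ choices of the $j$ sets. As $2(\mathrm e/4)^4<1/2$, the total failure probability is less than 1. □

Let $E=\{(v,i):v\in L_i\}$ and $s=\lceil3/\varepsilon\rceil\le4/\varepsilon$. Let $C_v$ consist of the elements with first coordinate $v$, and $T_i$ of those with second coordinate $i$. Put $B_i=\big(\bigcup_{v\in L_i}C_v\big)\setminus T_i$. Call $X\subseteq E$ independent if

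$$|X|\le k,\qquad |X\cap C_v|\le s\ \text{ for all }v,\qquad |X\cap B_i|\le ds^2\ \text{ for all }i.$$

Each $T_i$ is independent. Indeed, it misses $B_i$, meets each $C_v$ at most once, and satisfies $|T_i\cap B_j|=|L_i\cap L_j|\le2d$ for $j\ne i$. So the rank is $k$.

**Proposition 3.3.** *This is a $(1+\varepsilon)$-system.*

*Proof.* Let $X$ be a maximal independent subset of $S$, and let $X'\subseteq S$ be independent. We may assume $|X|<k$. Let $J$ be the set of indices with $|X\cap B_i|=ds^2$.

Take $J'\subseteq J$ of size $j\le k$. Let $m_v$ be the number of $i\in J'$ with $v\in L_i$. An element of $C_v$ lies in at most $m_v$ of the sets $B_i$, $i\in J'$. Proposition 3.2 gives $\sum_v\max(m_v-1,0)\le dj$. Therefore

$$\Big|X\cap\bigcup_{i\in J'}B_i\Big|\ge ds^2j-sdj=ds(s-1)j.$$

Since $|X|<k$, this excludes $j=k$. So $|J|<k$, and we may take $J'=J$. For $U=\bigcup_{i\in J}B_i$ we obtain

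$$|X'\cap U|\le ds^2|J|\le\tfrac{s}{s-1}|X\cap U|.$$

Outside $U$ we compare $X'$ with $X$ on each $C_v$ separately.

- If $|X\cap C_v|<s$, maximality gives $(S\cap C_v)\setminus U\subseteq X$.
- If $|X\cap C_v|=s$ and $C_v$ misses $U$, then $|X'\cap C_v|\le|X\cap C_v|$.
- If $|X\cap C_v|=s$ and $C_v$ meets $U$, then $|C_v\setminus U|\le1$. This happens for at most $|X|/s$ points $v$.

Hence $|X'|\le\big(\frac s{s-1}+\frac1s\big)|X|\le(1+3/s)|X|$. □

Now suppose $Q\subseteq P\subseteq z+DQ$. Since $Q$ lies in the nonnegative orthant, its submodular function $g$ is monotone. Comparing the ranges of $x(S)$ on the three polytopes gives $g\le r\le Dg$.

For $e\in C_v$ put $\delta_e=g(C_v)-g(C_v-e)$. Submodularity gives $\sum_{e\in C_v}\delta_e\le g(C_v)\le s$. If $e=(v,i)$, then $C_v-e\subseteq B_i$, so

$$g(T_i)\le g(B_i\cup T_i)\le g(B_i)+\sum_{e\in T_i}\delta_e\le ds^2+\sum_{e\in T_i}\delta_e .$$

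Summing over the $|V|$ indices shows that some $i$ has $g(T_i)\le ds^2+s\le17d/\varepsilon^2$. Since $r(T_i)=k$, Theorem 3.1 follows. □

## 4 Intersection Integrality

**Theorem 4.1.** *There is an absolute constant $C$ such that, for $0<\varepsilon\le1$, any two $(1+\varepsilon)$-TDL independence systems on $n$ elements and any $c\ge0$ satisfy*

$$\nu^*(c)\le(1+C\varepsilon^{1/15})\,n^{C\varepsilon}\,\nu(c).$$

**Overview.** Each use of (1) loses a fraction $O(\varepsilon)$, so we cannot afford to exchange elements one at a time. Section 4.1 gives an auction whose number of rounds depends only on $\varepsilon$. It rounds a fractional point well provided that no nonzero coordinate is very small. Section 4.2 shows that all small coordinates can be multiplied simultaneously by independent factors $1/2$ or $3/2$, at little cost. After $O(\log n)$ such steps, nearly all of the remaining weight lies on large coordinates.

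We may delete elements of weight zero, so from now on $c>0$.

### 4.1 An Auction

**Lemma 4.2.** *Two $(1+\varepsilon)$-TDL systems satisfy $\nu(c)\ge\nu^*(c)-90\varepsilon^{1/3}c(E)$. For two $(1+\varepsilon)$-systems, a common independent set of at least this weight can be found with $O(\varepsilon^{-2/3})$ runs of the greedy algorithm.*

*Proof.* Put $\Delta=\varepsilon c(E)$, $L=\lceil\varepsilon^{-1/3}\rceil$ and $T=L^2$. For $J\subseteq E$ and $0\le w,v\le c$, define

$$d_1(J,w)=h_1(w)+c(J)-h_1(w+c|_J)=\min_{I\in\mathcal I_1}\big(h_1(w)-w(I)+c(J\setminus I)\big),$$

$$d_2(J,v)=h_2(v)-h_2(v|_J).$$

Thus $d_1$ measures how far $J$ is from lying in a $w$-optimal set of $\mathcal I_1$, and $d_2$ measures how far it is from containing a $v$-optimal set of $\mathcal I_2$. Enlarging $J$ cannot decrease $d_1$ or increase $d_2$. Since $\alpha^2-1\le3\varepsilon$, inequality (1) gives two further rules.

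(a) If $0\le w'\le w$ and $w'=w$ on $J$, then $d_1(J,w')\le d_1(J,w)+9\Delta$. Here (1) is applied to $w$ and $w'+c|_J$, whose maximum is $w+c|_J$ and whose minimum is $w'$.

(b) If $v\le v'\le c$ and $v'=v$ outside $J$, then $d_2(J,v')\le d_2(J,v)+9\Delta$. Here (1) is applied to $v$ and $v'|_J$, whose maximum is $v'$ and whose minimum is $v|_J$.

We maintain a triple $(J,w,v)$ in which each $w_e\in[0,c_e]$ is a multiple of $c_e/L$, $w$ is positive on $J$, and $v=c-w+c|_J/L$. These conditions imply $0\le v\le c$. We start with $(\varnothing,c,0)$, where $d_1=d_2=0$. A round has three steps.

1. Choose $I\in\mathcal I_1$, $I\subseteq\{w>0\}$, that maximizes $w+c|_J$ up to an additive error $2\Delta$. Put $O=I\cup J$ and $v'=c-w+c|_O/L$.
2. Among the subsets of $O$ in $\mathcal I_2$, choose $J'$ that maximizes $v'$ up to an additive error $\Delta$.
3. Put $w'=w-c|_{O\setminus J'}/L$ and continue with $(J',w',v')$.

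The invariants are preserved. In $(1+\varepsilon)$-systems, the greedy algorithm makes both choices accurately enough.

By the choice of $I$,

$$d_1(O,w)\le h_1(w)-w(I)+c(O\setminus I)\le d_1(J,w)+2\Delta.\tag{4}$$

Rule (a) and $J'\subseteq O$ then give $d_1(J',w')\le d_1(J,w)+11\Delta$. Similarly, rule (b) gives

$$d_2(J',v')\le d_2(O,v')+\Delta\le d_2(O,v)+10\Delta\le d_2(J,v)+10\Delta .$$

So after $t$ rounds both quantities are at most $11t\Delta$.

Each round lowers $w(E)$ by $c(O\setminus J')/L$. Hence one of the first $T$ rounds has $c(O\setminus J')\le Lc(E)/T=c(E)/L$. In this round we use $w+v'\ge c$, inequality (4), and $h_2(v')=v'(J')+d_2(J',v')$ to obtain

$$\begin{aligned}\nu^*(c)\le h_1(w)+h_2(v')&\le w(I)+v'(J')-c(O\setminus I)+22T\Delta\\&\le(1+1/L)\,c(O)-c(O\setminus I)+22T\Delta .\end{aligned}$$

The common independent set $I\cap J'$ has weight at least

$$c(O)-c(O\setminus I)-c(O\setminus J')\ge\nu^*(c)-2c(E)/L-22T\Delta.$$

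Finally, $2/L+22T\varepsilon\le90\varepsilon^{1/3}$. □

### 4.2 Perturbing the Small Coordinates

The next lemma replaces the exchange axiom. After a random half of an independent set is discarded, the freed space can be refilled from any fractional point, and on average the refilling is proportional to that point.

**Lemma 4.3.** *Let $\mathcal I$ be $\alpha$-TDL, $I\in\mathcal I$ and $x\in P$. There are nonnegative vectors $a^H,z^H$, indexed by $H\subseteq I$, with*

$$a^H\le\chi_H,\qquad z^H\le x,\qquad a^H+z^H\in P,$$

*such that a uniformly random $H\subseteq I$ gives $\mathbb E a^H=\chi_I/(2\alpha^2)$ and $\mathbb E z^H=x/(2\alpha^2)$.*

*Proof.* Consider all families that satisfy the three displayed conditions. Their pairs $(\mathbb Ea^H,\mathbb Ez^H)$ form a compact, convex, down-closed set. By separation, it suffices to find, for each $u,v\ge0$, a family with

$$\mathbb E(u\cdot a^H+v\cdot z^H)\ge\frac{u(I)+v\cdot x}{2\alpha^2}.$$

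Write $x=\mathbb E\chi_J$ for a random $J\in\mathcal I$. Given $H$ and $J$, put $f_H=u|_H\vee v|_J$. Choose an independent set inside the support of $f_H$ that maximizes $f_H$. Assign each of its elements to $a$ if $u|_H$ is at least $v|_J$ there, and to $z$ otherwise. Then $a\le\chi_H$, $z\le\chi_J$ and $u\cdot a+v\cdot z=h(f_H)$. Averaging over $J$ gives an admissible family.

We have $f_H\vee f_{I\setminus H}\ge u|_I$ and $f_H\wedge f_{I\setminus H}=v|_J$. So (1) yields

$$h(f_H)+h(f_{I\setminus H})\ge\alpha^{-2}\big(u(I)+v(J)\big).$$

Taking expectations completes the proof. □

**Lemma 4.4.** *Let $\mathcal I$ be $(1+\varepsilon)$-TDL, $x\in P$ and $\sigma>0$. Let $Y$ be a uniformly random subset of $K=\{e:x_e\le\sigma^2\}$. Obtain $x'$ from $x$ by multiplying the coordinates in $Y$ by $3/2$ and those in $K\setminus Y$ by $1/2$. There is a point $p(Y)\in P$ with $p(Y)\le x'$ and*

$$\mathbb E\,p(Y)\ge(1-2\varepsilon-\sigma/2)\,x.$$

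*Proof.* Write $x=\sum_I\mu_I\chi_I$ as a convex combination of independent sets. Let $a_I^H,z_I^H$ be given by Lemma 4.3 for $I$ and $x$. Let $Y'$ be an independent uniform subset of $E\setminus K$, and put $H_I=I\cap(Y\cup Y')$. Define

$$a(Y)=\sum_I\mu_I\,\mathbb E_{Y'}\,a_I^{H_I},\qquad z(Y)=\sum_I\mu_I\,\mathbb E_{Y'}\,z_I^{H_I}.$$

Then $a(Y)+z(Y)\in P$, and both vectors have mean $x/(2\alpha^2)$. The coordinate $a_e(Y)$ is at most $x_e$ on $Y$, is zero on $K\setminus Y$, and is at most $x_e/2$ outside $K$. That is, $a(Y)\le x'-x/2$.

The vector $z(Y)$ is concentrated, because each bit of $Y$ affects only a small part of the convex combination. To see this, fix $e$ and write $z_e(Y)=\sum_I\mu_Ig_I(Y)$. Here $g_I$ takes values in $[0,x_e]$ and depends only on $Y\cap I$. Its Fourier–Walsh coefficient $\hat g_I(F)$ therefore vanishes unless $F\subseteq I$. Every nonempty $F\subseteq K$ has $\sum_{I\supseteq F}\mu_I\le\sigma^2$. By Parseval and Cauchy–Schwarz,

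$$\operatorname{Var}z_e=\sum_{\varnothing\ne F\subseteq K}\Big(\sum_{I\supseteq F}\mu_I\hat g_I(F)\Big)^2\le\sigma^2\sum_I\mu_I\operatorname{Var}g_I\le\frac{\sigma^2x_e^2}{4}.$$

Put $p(Y)=a(Y)+\big(z(Y)\wedge\frac x2\big)$. This point lies in $P$ and is at most $x'$. The mean of $z_e$ is at most $x_e/2$, so the truncation lowers it by at most the standard deviation. Hence $\mathbb Ep\ge(\alpha^{-2}-\sigma/2)x$, and $\alpha^{-2}\ge1-2\varepsilon$. □

### 4.3 The Upper Bound

*Proof of Theorem 4.1.* Singletons are independent, so $\nu^*(c)\le c(E)\le n\nu(c)$. This settles the case where $\varepsilon$ exceeds a fixed constant. We may thus assume that $\sigma=\varepsilon^{1/15}$ is sufficiently small, and in particular that $4\varepsilon+\sigma\le0.01$. Put

$$T=\lceil101\ln n\rceil,\qquad\sigma_t=1.01^{\,t-T}\sigma\quad(0\le t\le T).$$

Then $\sigma_0\le1/n$ and $\sum_{t<T}\sigma_t\le100\sigma$.

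Let $x^0$ attain $\nu^*(c)$. Given $x^t\in P_1\cap P_2$, apply Lemma 4.4 to both systems, with parameter $\sigma_t$ and the same random set $Y$. Let $x^{t+1}=p^1\wedge p^2$. This point lies in $P_1\cap P_2$, and

$$p^1+p^2-(x^t)'\le x^{t+1}\le(x^t)'.$$

We track two quantities:

$$M_t=\mathbb E\,c\cdot x^t,\qquad\Lambda_t=\sigma_t\,\mathbb E\sum_ec_e\sqrt{x_e^t}.$$

The conditional mean of $(x^t)'$ is $x^t$, so

$$M_{t+1}\ge(1-4\varepsilon-\sigma_t)M_t\ge0.99M_t.\tag{5}$$

If $x_e^t\le\sigma_t^2$, the conditional mean of $\sqrt{x_e^{t+1}}$ is at most $0.97\sqrt{x_e^t}$, because $(\sqrt{1/2}+\sqrt{3/2})/2<0.97$. If $x_e^t>\sigma_t^2$, then $x_e^{t+1}\le x_e^t$, so

$$\sigma_t\sqrt{x_e^{t+1}}\le0.97\,\sigma_t\sqrt{x_e^t}+0.03\,x_e^t.$$

Together these give

$$\Lambda_{t+1}\le1.01\,(0.97\Lambda_t+0.03M_t).\tag{6}$$

Initially $\Lambda_0\le c(E)/n\le M_0$. Since $1.01\cdot2.94<3\cdot0.99$, induction using (5) and (6) shows that $\Lambda_t\le3M_t$ for all $t$. Also, (5) gives

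$$M_T\ge\exp(-8\varepsilon T-200\sigma)\,\nu^*(c)\ge(1-O(\sigma))\,n^{-O(\varepsilon)}\nu^*(c).$$

Now set to zero every coordinate of $x^T$ that is smaller than $\sigma^4$. Such a coordinate satisfies $x_e^T\le\sigma^2\sqrt{x_e^T}$, so the expected loss is at most $\sigma\Lambda_T\le3\sigma M_T$. Hence some $x\in P_1\cap P_2$ has $c\cdot x\ge(1-3\sigma)M_T$ and no coordinate in $(0,\sigma^4)$.

The support $R$ of this point satisfies $c(R)\le\sigma^{-4}c\cdot x$. Applying Lemma 4.2 on $R$ gives

$$\nu(c)\ge(1-90\varepsilon^{1/3}\sigma^{-4})\,c\cdot x=(1-90\sigma)\,c\cdot x.$$

The theorem follows. □

### 4.4 The Lower Bound

**Theorem 4.5.** *Let $0<\varepsilon\le1$ and $n\ge(8/\varepsilon)^6$. There are a $(1+\varepsilon)$-TDL system and a partition matroid, on a common ground set of at most $n$ elements, for which $\nu^*(\mathbf 1)\ge n^{\varepsilon/256}\nu(\mathbf 1)$.*

*Proof.* Put

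$$\theta=\varepsilon/8,\qquad k=\lfloor(\theta^3n)^{1/4}\rfloor,\qquad M=k^2/\theta^3,\qquad m=k\lfloor Mk^{\theta-1}\rfloor .$$

The hypothesis on $n$ gives $k\ge\lfloor n^{1/8}\rfloor\ge n^{1/16}$ and $k\ge2$. The ground set consists of $m$ blocks $B_1,\dots,B_m$ of size $k$, so it has at most $k^4/\theta^3\le n$ elements. A set $I$ belongs to $\mathcal I_1$ if

$$\sum_{b=1}^m\min(|I\cap B_b|,j)\le Mj^\theta\qquad(j=1,\dots,k).\tag{7}$$

The matroid $\mathcal I_2$ allows one element from each block.

Any $m/k$ full blocks satisfy (7), because $jm/k\le jMk^{\theta-1}\le Mj^\theta$. Hence $\mathbf 1/k\in P_1\cap P_2$, and $\nu^*(\mathbf 1)\ge m\ge Mk^\theta-k$. On the other hand, (7) with $j=1$ gives $\nu(\mathbf 1)\le M$. The ratio is at least

$$k^\theta-\theta^3/k\ge k^{\theta/2}\ge n^{\varepsilon/256},$$

where we used $k^\theta-k^{\theta/2}\ge\frac\theta2\ln2\ge\theta^3/k$.

It remains to show that $\mathcal I_1$ is $(1+\varepsilon)$-TDL. Fix $c\ge0$. Order each block by nonincreasing weight, and let $\pi(e)\in[k]$ be the position of $e$ in its block. The constraints

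$$|\{e\in G:\pi(e)\le j\}|\le Mj^\theta\qquad(j=1,\dots,k)$$

form a chain, so they define a matroid. This matroid contains $\mathcal I_1$. Its greedy solution $G$ therefore satisfies $c(G)\ge\hat r_1(c)$. We round $G$ to a member of $\mathcal I_1$ that uses an initial segment of each block.

For $j\ge0$ let

$$\varphi_b(j)=\min\Big(j,\sum_{e\in G\cap B_b}\min\big(1,j/\pi(e)\big)\Big).$$

This function is concave and nondecreasing, with $\varphi_b(0)=0$ and $\varphi_b(1)\le1$. So its successive differences lie in $[0,1]$ and do not increase. Put $\gamma=(1-\theta)(1-2\theta)$, and choose independent lengths $\ell_b\in\{0,\dots,k\}$ with

$$\Pr[\ell_b\ge j]=\gamma\big(\varphi_b(j)-\varphi_b(j-1)\big)\qquad(j=1,\dots,k).$$

Let $I$ consist of the first $\ell_b$ elements of each block. The value $\varphi_b(j)$ is at least the number of elements of $G$ among the first $j$ in $B_b$. Summation by parts therefore gives $\mathbb Ec(I)\ge\gamma c(G)$.

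Next, for $1\le j\le k$,

$$\sum_b\varphi_b(j)\le\sum_{e\in G}\min\Big(1,\frac j{\pi(e)}\Big)=\int_j^\infty|\{e\in G:\pi(e)\le t\}|\,\frac{j\,dt}{t^2}\le\frac{Mj^\theta}{1-\theta}.$$

So the left side of (7) has mean at most $(1-2\theta)Mj^\theta$.

Condition on the length in one block. This block contributes at most $k\le\theta Mj^\theta$ to (7). The other blocks contribute a sum of independent variables in $[0,k]$, whose variance is at most $kMj^\theta$. By Chebyshev's inequality, constraint $j$ fails with probability at most $k/(\theta^2M)=\theta/k$. Thus $\Pr[I\in\mathcal I_1\mid e\in I]\ge1-\theta$ whenever $\Pr[e\in I]>0$. It follows that

$$h_1(c)\ge(1-\theta)\gamma\,c(G)\ge(1-4\theta)\,\hat r_1(c)\ge\hat r_1(c)/(1+\varepsilon).\qquad\square$$

If $\varepsilon\log n$ stays bounded away from zero as $n\to\infty$, the hypothesis of Theorem 4.5 eventually holds. Together with Theorem 4.1, this gives the following threshold.

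**Corollary 4.6.** *Let $\varepsilon_n\in(0,1]$. The largest integrality gap of two $(1+\varepsilon_n)$-TDL independence systems on at most $n$ elements tends to 1 if and only if $\varepsilon_n\log n\to0$.*

## 5 Systems with a Nearly Optimal Greedy Algorithm

In an $\alpha$-system, the $O(\log n)$ perturbations can be replaced by a single sample.

**Theorem 5.1.** *There is an absolute constant $C$ with the following property. Given rational $0<\varepsilon\le1$, independence oracles for two $(1+\varepsilon)$-systems, and rational $c\ge0$, a randomized algorithm finds a common independent set of expected weight at least $\nu^*(c)/(1+C\varepsilon^{1/12})$. It runs in time polynomial in the input size and $1/\varepsilon$. In particular, the integrality gap is at most $1+C\varepsilon^{1/12}$.*

For $I\in\mathcal I$, let $\operatorname{sp}(I)=I\cup\{e:I+e\notin\mathcal I\}$. The set $I$ is a maximal independent subset of $\operatorname{sp}(I)$. So in an $\alpha$-system,

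$$x(\operatorname{sp}(I))\le\alpha|I|\qquad\text{for all }x\in P.\tag{8}$$

**Lemma 5.2.** *Let $\mathcal I$ be a $(1+\varepsilon)$-system, $x\in P$, $\varepsilon\le\lambda\le1/8$ and $k=\lambda^{-3}$. Let the $N_e$ be independent Poisson variables with means $kx_e$, and put $y=N/k$. Then every $c\ge0$ satisfies*

$$\mathbb E\max\{c\cdot z:z\in P,\ z\le y\}\ge(1-5\lambda)\,c\cdot x.$$

*Proof.* For $S\subseteq E$ let

$$D(S)=\max_{A\subseteq S}\big(y(A)-(1+4\lambda)r(A)\big).$$

We first show that $\mathbb ED(S)\le\lambda^2x(S)$.

Given $A\subseteq S$, take a maximal independent subset $I$ of $A\cap\operatorname{supp}y$. Then $y(A)\le y(S\cap\operatorname{sp}(I))$ and $r(A)\ge|I|$. Also $N_e\ge1$ for all $e\in I$. Hence

$$\mathrm e^{\lambda kD(S)}\le\sum_{I\in\mathcal I,\ I\subseteq S}\Big(\prod_{e\in I}N_e\Big)\exp\Big(\lambda N(S\cap\operatorname{sp}(I))-\lambda k(1+4\lambda)|I|\Big).$$

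For a Poisson variable $Z$ with mean $\mu$, we have $\mathbb E\,\mathrm e^{\lambda Z}=\exp(\mu(\mathrm e^\lambda-1))$ and $\mathbb E\,Z\mathrm e^{\lambda Z}=\mu\mathrm e^\lambda\exp(\mu(\mathrm e^\lambda-1))$. Moreover $\alpha(\mathrm e^\lambda-1)\le\lambda(1+3\lambda)$. By (8), the term indexed by $I$ has expectation at most

$$\big(k\,\mathrm e^{\lambda-k\lambda^2}\big)^{|I|}\prod_{e\in I}x_e\le\prod_{e\in I}x_e,$$

since $\lambda^{-3}\mathrm e^{\lambda-1/\lambda}\le1$ for $\lambda\le1/8$. Therefore

$$\mathbb E\,\mathrm e^{\lambda kD(S)}\le\prod_{e\in S}(1+x_e)\le\mathrm e^{x(S)}.$$

Jensen's inequality gives $\mathbb ED(S)\le x(S)/(\lambda k)=\lambda^2x(S)$.

Now let $0\le w\le c$, and put $A_t=\{w>t\}\subseteq S_t=\{c>t\}$. Proposition 2.1 gives

$$\begin{aligned}\alpha(1+4\lambda)\big(h(w)+(c-w)\cdot y\big)&\ge\int_0^\infty\big((1+4\lambda)r(A_t)+y(S_t\setminus A_t)\big)\,dt\\&\ge c\cdot y-\int_0^\infty D(S_t)\,dt.\end{aligned}$$

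The last expression does not depend on $w$, and its mean is at least $(1-\lambda^2)\,c\cdot x$. The lemma follows from (3), because $(1-\lambda^2)/\big(\alpha(1+4\lambda)\big)\ge1-5\lambda$. □

*Proof of Theorem 5.1.* The greedy solution $G$ for $\mathcal I_1\cap\mathcal I_2$ meets each level set $S$ of $c$ in a maximal common independent subset. So $S\subseteq\operatorname{sp}_1(G\cap S)\cup\operatorname{sp}_2(G\cap S)$. By (8) and integration, $\nu^*(c)\le2\alpha c(G)$. This settles the case where $\varepsilon$ exceeds a fixed constant. Otherwise, put $\lambda=1/\lceil\varepsilon^{-1/12}\rceil$ and $k=\lambda^{-3}$. We may assume $\varepsilon\le\lambda\le1/8$.

*Finding a fractional point.* We use online gradient descent [17] on the box $0\le w\le c$. Let $c_{\max}=\max_ec_e\le\nu^*(c)$, $T=(n/\lambda)^2$ and $\eta=c_{\max}/\sqrt T$. Start with $w_1=0$. In step $t$, compute greedy sets $I_t\in\mathcal I_1$ for $w_t$ and $J_t\in\mathcal I_2$ for $c-w_t$. Let $w_{t+1}$ be the projection of $w_t-\eta(\chi_{I_t}-\chi_{J_t})$ onto the box.

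Put $f_t(w)=w(I_t)+(c-w)(J_t)$. By (2), $f_t(w_t)\ge\nu^*(c)/\alpha$. Every $w$ in the box satisfies

$$\|w_{t+1}-w\|_2^2\le\|w_t-w\|_2^2-2\eta\big(f_t(w_t)-f_t(w)\big)+\eta^2n.$$

Summing over $t$ gives

$$\frac1T\sum_tf_t(w)\ge\frac{\nu^*(c)}\alpha-\frac{nc_{\max}}{\sqrt T}\ge(1-2\lambda)\nu^*(c).$$

The minimum of the left side over the box is $c\cdot x$, where

$$x=\Big(\frac1T\sum_t\chi_{I_t}\Big)\wedge\Big(\frac1T\sum_t\chi_{J_t}\Big)\in P_1\cap P_2.$$

*Sampling and rounding.* Put each element $e$ into $R$ independently with probability $\min(1,kx_e)$. Run the auction of Lemma 4.2 on $R$, and return the best set $I\cap J'$ that it finds.

We can couple $R$ with the vector $y$ of Lemma 5.2 so that $\operatorname{supp}y\subseteq R$. Let $z^1,z^2\le y$ be the maximizers in that lemma for the two systems. The point $z^1\wedge z^2\ge z^1+z^2-y$ lies in $P_1\cap P_2$ and is supported on $R$. Its expected weight is at least $(1-10\lambda)\,c\cdot x$. Also $\mathbb Ec(R)\le k\nu^*(c)$. So the output has expected weight at least

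$$\big(1-12\lambda-90\varepsilon^{1/3}\lambda^{-3}\big)\nu^*(c)=\big(1-O(\varepsilon^{1/12})\big)\nu^*(c).\qquad\square$$

## 6 Open Questions

The exponents $1/15$ and $1/12$ are unlikely to be optimal. Is the integrality gap of two $(1+\varepsilon)$-systems $1+O(\varepsilon)$?

For fixed $\varepsilon$, Theorem 3.1 determines the worst distance from g-polymatroids up to a constant factor in terms of the rank, but not in terms of $n$. The ellipsoid method of Goemans, Harvey, Iwata and Mirrokni [9] gives submodular approximations with ratio about $\sqrt n$, while our lower bound is about $n^{1/4}$. What is the correct exponent?

Finally, we have treated only 0/1 packing problems. It would be interesting to find an intersection theorem with nearly optimal laminar duals in the full setting of [8], where lower and upper bounds occur together.
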